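# Online kernel inference beyond the Berry–Esseen rate: a randomized correction and the minimax error of normal approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Guo proved that the online updating (ONLINE) kernel density estimator is asymptotically normal at a fixed point. We obtain a finite-sample bound in total variation for a randomized version of that estimator, computed with its standard error from running power sums of order at most $r$. The data are independent and identically distributed, the kernel is bounded and integrable, and the density is bounded, and continuous and positive at the point. Apart from smoothing bias, the error is $O\{(nh_n^p)^{-(r+1)/6}\}$ for fixed $r$. It is exponentially small in $nh_n^p$ when $r$ is a suitable multiple of $nh_n^p$. We then consider all estimators whose standard error is at most $\sigma_0n^{-\beta}$. For bounded densities of pointwise smoothness $s$ and $0<\beta<s/(2s+p)$, we find the minimax error of normal approximation, including its constant. One-pass procedures storing boundedly many numbers come arbitrarily close to that constant. A corresponding test is given for regression under smoothness and moment conditions.

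**Keywords:** kernel estimator; online updating; normal approximation; total variation; minimax bound

**2020 Mathematics Subject Classification:** 62G20, 62G07, 62E17

## 1 Introduction

When data arrive as a stream, it is often impractical to revisit old observations whenever a bandwidth changes. Recursive kernel estimators avoid this by giving each observation its own bandwidth on arrival [1, 2]. Their limit theory covers independent and dependent data [3, 4], and their efficiency relative to offline estimators has been studied in [5–7]. Recent work also treats inference under continuous monitoring [8].

Chen and Guo [9] built tests for the ONLINE estimators of Kong and Xia [6]. Their main theorem states that the density estimator in dimension $p$ is asymptotically normal at the scale $n^{-2/(p+4)}$. It gives no remainder, and its feasible version assumes a consistent estimate of the Hessian. The Berry–Esseen theorem supplies the remainder $(nh_n^p)^{-1/2}$ for the exactly standardized estimator, and skewness generally prevents a better one. For $p=4$, this is only $n^{-1/4}$.

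More is known offline. Hall [10] and Calonico, Cattaneo and Farrell [11] derived Edgeworth expansions for kernel estimators, and [12] optimizes the rate of coverage error among Wald-type local polynomial intervals. For smooth functions of means, Edgeworth inversion and the iterated bootstrap reach any fixed polynomial order under moment and Cramér-type conditions [13, 14]. Higher-order critical values for maxima can also be computed from updatable moments [15]. We know of no exponentially accurate normal pivot for general kernel estimators. Nor do we know of an exact minimax remainder over all estimators, whether online or offline.

This paper provides both, for independent and identically distributed data at a fixed point.

1. For a bounded integrable kernel and a bounded density that is continuous and positive at the point, a randomized correction makes the error of normal approximation, apart from bias, smaller than any prescribed power of $nh_n^p$. With growing memory the error is exponentially small (Theorem 2.1). No Cramér condition is needed. In the setting of [9], the correction can be made without changing the limiting bias or variance (Corollary 2.1).
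2. Over a class of pointwise smoothness $s$, and at any polynomial scale slower than the minimax estimation rate, we determine the best possible remainder with its constant (Theorem 2.2). At the scale of [9] and for $s>2$, its order is $n^{-(s-2)/(p+4)}$. This is faster than the Berry–Esseen rate when $s>4$. For a class of analytic densities, the logarithm of the best remainder has order $-n^{1/(p+4)}$ (Theorem 2.3).

Several ingredients have earlier sources. Estimating a normal density without bias by reducing its variance goes back to Kolmogorov [16]. Products of independent affine factors are used in the Poisson estimator [17]. Lou, Bresler and Pananjady [18] convert specified parametric models into Gaussian ones by repairing a signed kernel. Huber [19] uses auxiliary exponential variables to obtain an exact pivot for a Bernoulli mean. Our optimal kernel is of the type found by Sacks and Ylvisaker [20], and the lower bound uses the bias–variance duality studied by Low [21]. The new step is an explicit signed kernel that works for bounded summands with unknown laws and has exponentially small negative mass.

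Section 2 treats density estimation and testing, and Section 3 treats regression. Section 4 describes the computation, and Section 5 concludes. The proofs are in the Appendix.

## 2 Density estimation and testing

### 2.1 The ONLINE density model

Let $X_1,X_2,\ldots$ be independent with density $f$ on $\mathbb R^p$, and fix $x$. Write $K_h(u)=h^{-p}K(u/h)$ and $R_2(K)=\int K^2$. For $c>0$ and $0<\alpha<1/p$, put
$$
h_i=ci^{-\alpha},\qquad \xi_i=K_{h_i}(X_i-x),\qquad \mu_i=E\xi_i,\qquad \tilde f_n(x)=\frac1n\sum_{i=1}^n\xi_i .
$$
Take $\alpha=1/(p+4)$, a symmetric kernel with identity covariance, and a three times continuously differentiable $f$ with Hessian $\mathscr H_f$. Under a moment condition on $K$, Theorem 2.1 of [9] states that
$$
n^{2\alpha}\{\tilde f_n(x)-f(x)\}\xrightarrow{d}N(B_\infty,V_\infty),\qquad
B_\infty=\frac{c^2\operatorname{tr}\mathscr H_f(x)}{2(1-2\alpha)},\quad
V_\infty=\frac{f(x)R_2(K)}{(1+p\alpha)c^p}. \tag{1}
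$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathrm{He}_j=(-1)^j\varphi^{(j)}/\varphi$ be the Hermite polynomials. For a random variable $Z$, define
$$
d(Z)=\sup_{D\text{ Borel}}\Big|P(Z\in D)-\int_D\varphi\Big|,\qquad d_K(Z)=\sup_t|P(Z\le t)-\Phi(t)|\le d(Z).
$$

### 2.2 The corrected ONLINE estimator

The correction takes a finite index set $I$, a scale $S>0$ and an integer $r\ge2$.

(Ⅰ) Form $P_k=\sum_{i\in I}\xi_i^k$ for $1\le k\le r$. If $P_2\ge S^2$, put $T=P_1$ and go to (Ⅲ).

(Ⅱ) Otherwise put $\tau=(S^2-P_2)^{1/2}$ and define $\lambda_0,\ldots,\lambda_r$ by
$$
\exp\Big\{\sum_{k=3}^r\frac{(-1)^{k-1}P_k}{k\tau^k}z^k\Big\}=\sum_{j=0}^r\lambda_jz^j+O(z^{r+1}). \tag{2}
$$
Draw $W$ from the density proportional to $\varphi(w)\{\sum_{j\le r}\lambda_j\mathrm{He}_j(w)\}_+$, and put $T=P_1+\tau W$.

(Ⅲ) Let $U_i$, $i\in I$, be standard exponential variables, independent of each other and of everything else. Put $G=\sum_{i\in I}U_i$. The estimator and its standard error are
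$$
f_n^*=T/G,\qquad \sigma_n^*=S/G. \tag{3}
$$

For a stream, choose $0<\eta\le1/4$ with $\eta n\ge2$. Let $\ell$ be the power of two in $[\eta n,2\eta n)$, and take
$$
I=\{\ell+1,\ldots,n\},\qquad
S^2=(1+\eta)\,\frac{\sum_{\ell/2<i\le\ell}\xi_i^2}{\sum_{\ell/2<i\le\ell}h_i^{-p}}\,\sum_{i\in I}h_i^{-p}. \tag{4}
$$
Set $S=1$ if this expression vanishes. Thus an early segment estimates the variance, and $\eta$ controls how much noise is added.

### 2.3 Normal approximation of the corrected estimator

We use the following assumptions.

**A1** The kernel $K$ is bounded and integrable, and $\int K=1$. It may take negative values.

**A2** The density $f$ is bounded, is continuous at $x$, and satisfies $f(x)>0$.

By dominated convergence, for fixed $\eta$ and all large $n$,
$$
\Big|\frac{h_i^pE\xi_i^2}{f(x)R_2(K)}-1\Big|\le\frac{\eta}{20}\qquad(\ell/2<i\le n). \tag{5}
$$
Define the effective sample size, the smoothed target and the standardized bias bound by
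$$
N_n=\frac{nh_n^pf(x)R_2(K)}{\|K\|_\infty^2},\qquad
\bar\mu_n=\frac{\sum_{i\in I}U_i\mu_i}{G},\qquad
b_n=\frac{\sum_{i\in I}|\mu_i-f(x)|}{\{f(x)R_2(K)\sum_{i\in I}h_i^{-p}\}^{1/2}} .
$$
The target $\bar\mu_n$ is a convex combination of the smoothed values $\mu_i$. Its weights are random but independent of the data.

**Theorem 2.1** There is an absolute constant $C_0$ with the following property. Assume A1, A2 and (5), let $r\ge2$, and put
$$
\Delta_n=\Big(\frac{C_0r}{\eta^3N_n}\Big)^{(r+1)/6}.
$$
Then
$$
d\Big(\frac{f_n^*-\bar\mu_n}{\sigma_n^*}\Big)\le\Delta_n, \tag{6}
$$
$$
d\Big(\frac{f_n^*-f(x)}{\sigma_n^*}\Big)\le\Delta_n+\frac{b_n}{\sqrt{2\pi}}+b_n^2. \tag{7}
$$
In particular, if $r=\lfloor\eta^3N_n/(eC_0)\rfloor\ge2$, then $\Delta_n\le\exp\{-\eta^3N_n/(6eC_0)\}$.

Some correction is necessary. If $\int K^3\ne0$, the exactly standardized version $Z_n$ of $\tilde f_n(x)$ has a third cumulant $\kappa_3$ of exact order $N_n^{-1/2}$. Expanding its characteristic function at $1$ gives $E\sin Z_n=-e^{-1/2}\kappa_3/6+O(N_n^{-1})$. Hence $d(Z_n)$ is at least of order $N_n^{-1/2}$.

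The parameters $\eta$ and $r$ may depend on $n$. Letting $\eta$ decrease removes the first-order cost of the correction.

**Corollary 2.1** Assume A1 and A2. Let $\alpha=1/(p+4)$, let $K$ be a symmetric probability density with identity covariance, and let $f$ be twice differentiable at $x$. Suppose that $\eta\to0$, $\eta^3n^{4\alpha}\to\infty$ and $\Delta_n\to0$. Then (5) holds for large $n$ and, in probability,
$$
n^{2\alpha}\{f_n^*-\tilde f_n(x)\}\to0,\qquad
n^{2\alpha}\{\bar\mu_n-f(x)\}\to B_\infty,\qquad
n^{4\alpha}\sigma_n^{*2}\to V_\infty .
$$

For bounded $K$ and $f$, the limit (1) therefore follows from (6) and Slutsky's theorem. With $\eta=1/\log n$ and the last choice of $r$ in Theorem 2.1, the remainder in (6) is at most $\exp\{-c_1n^{4/(p+4)}/\log^3n\}$ for some $c_1>0$.

### 2.4 The smallest possible remainder

Any statistic becomes nearly normal if enough noise is added to it. Procedures must therefore be compared at a common precision. Fix $\sigma_n=\sigma_0n^{-\beta}$ with $\sigma_0>0$. For a class $\mathcal F$ of densities, define
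$$
\mathcal R_n(\mathcal F)=\inf_{\hat\theta,\hat\sigma}\ \sup_{f\in\mathcal F}\Big\{d\Big(\frac{\hat\theta-f(x)}{\hat\sigma}\Big)+P_f(\hat\sigma>\sigma_n)\Big\}. \tag{8}
$$
The infimum runs over all statistics $\hat\theta$ and $\hat\sigma>0$ based on $n$ observations. They may be randomized and need not be online. We call the supremum in (8) the risk of the procedure.

Fix $s,L>0$ and $0<A_0<A$. Fix also $y_0>0$ such that the ball of radius $y_0$ has volume at most $1/A$. Let $\mathcal F_s$ consist of the densities with $f\le A$, $f(x)\ge A_0$ and
$$
|f(x+y)-Q_f(y)|\le L|y|^s\qquad(|y|\le y_0)
$$
for some polynomial $Q_f$ of degree less than $s$.

Among polynomials of degree less than $s$, let $Q_*$ minimize
$$
\frac12\int(|Q(u)|-|u|^s)_+^2\,du-Q(0). \tag{9}
$$
Put
$$
K_*(u)=\operatorname{sign}\{Q_*(u)\}\,(|Q_*(u)|-|u|^s)_+,\qquad R_*=\int K_*^2,\qquad \nu_*=\int|K_*(u)||u|^s\,du .
$$
The Appendix shows that $K_*$ exists, is bounded with compact support, and satisfies $\int K_*Q=Q(0)$ whenever $\deg Q<s$.

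**Theorem 2.2** Let $0<\beta<s/(2s+p)$, and put
$$
\rho_n=\frac{L\nu_*}{\sqrt{2\pi}\,\sigma_n}\Big(\frac{AR_*}{n\sigma_n^2}\Big)^{s/p}.
$$

(a) $\mathcal R_n(\mathcal F_s)/\rho_n\to1$. The same holds if $d_K$ replaces $d$ in (8).

(b) For every $\delta>0$, some one-pass procedure storing a bounded number of real numbers has risk at most $(1+\delta)\rho_n$ for all large $n$.

(c) The estimator (3)–(4) has risk $O(\rho_n)$ when $K=K_*$, $\alpha=(1-2\beta)/p$, $\eta$ is fixed, and $c$ and $r$ are sufficiently large constants.

At the scale $\beta=2/(p+4)$, the theorem applies to every $s>2$ and gives $\rho_n\asymp n^{-(s-2)/(p+4)}$. With three derivatives, as in [9], the best uniform remainder thus has order $n^{-1/(p+4)}$.

For smoother densities the exponential bound becomes useful. Let $\hat f$ denote the Fourier transform of $f$. Let $\mathcal G_\gamma$ consist of the continuous densities with $f(x)\ge A_0$ and $\int|\hat f(\omega)|e^{|\omega|^\gamma}d\omega\le L$.

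**Theorem 2.3** Let $0<\beta<1/2$, $\alpha=(1-2\beta)/p$ and $0<\gamma\le2\beta/\alpha$. Suppose that $L$ is sufficiently large in terms of $A_0$, $\gamma$ and $p$. Then there are $c_1,C>0$ such that, for large $n$,
$$
\exp(-Cn^{\gamma\alpha})\le\mathcal R_n(\mathcal G_\gamma)\le\exp(-c_1n^{\gamma\alpha}).
$$
The upper bound is attained by (3)–(4) with a suitable kernel and $r\asymp n^{\gamma\alpha}$.

At the scale of [9], this covers $0<\gamma\le4$.

### 2.5 Hypothesis test

To test $\mathrm H_0:f(x)=\theta_0$, use $z_n=(f_n^*-\theta_0)/\sigma_n^*$ with normal critical values. Under $\mathrm H_0$, inequality (7) bounds the size error of every rejection region.

For example, take $\alpha=1/(p+4)$, $s>2$, $K=K_*$, fixed $\eta$, and a fixed $r\ge2$ with $r+1\ge3(s-2)/2$. By the proof of Theorem 2.2(c), the size error is $O(n^{-(s-2)/(p+4)})$ uniformly over the null densities in $\mathcal F_s$. No Hessian is estimated. Along densities in $\mathcal F_s$ for which $\{f(x)-\theta_0\}/\sigma_n^*\to t$ in probability, the power of the test $|z_n|>u$ tends to $2-\Phi(u+t)-\Phi(u-t)$.

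Inequality (6) also permits very small significance levels. If $|\mu_i-f(x)|\le B$ for all $i\in I$, then
$$
P\{|f_n^*-f(x)|>u\sigma_n^*+B\}\le2\{1-\Phi(u)\}+\Delta_n\qquad\text{for every }u>0 .
$$

## 3 Nonparametric regression and testing

Let $(X_i,Y_i)$ be independent and identically distributed, with design density $f$ and regression function $m(y)=E(Y\mid X=y)$. We test $\mathrm H_0:m(x)=\theta_0$. Fix $s>2$ and assume the following.

**A3** The function $f(y)\{1+E(|Y|^{s+1}\mid X=y)\}$ is bounded near $x$. The function $f(y)E[\{Y-m(x)\}^2\mid X=y]$ is continuous and positive at $x$. For some polynomial $Q$ with $\deg Q<s$ and $Q(0)=0$,
$$
\{m(x+y)-m(x)\}f(x+y)=Q(y)+O(|y|^s)\qquad(y\to0).
$$

Write $[y]_t=\max\{-t,\min(y,t)\}$. Apply steps (Ⅰ)–(Ⅱ), with the choices (4), to
$$
\xi_i=[Y_i-\theta_0]_{1/h_i}\,K_{h_i}(X_i-x).
$$

**Theorem 3.1** Assume A3. Let $K=K_*$ and $\alpha=1/(p+4)$. Fix $\eta$, and fix $r\ge2$ with $r+1\ge3(s-2)$. Under $\mathrm H_0$,
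$$
d(T/S)=O(n^{-(s-2)/(p+4)}).
$$

The errors may be heteroscedastic, skewed or discrete.

## 4 Algorithms

### 4.1 Updating and reporting

For each dyadic segment $(2^{j-1},2^j]$, accumulate $\sum h_i^{-p}$ and $\sum\xi_i^k$ for $k\le r$. Only the segments from $(\ell/2,\ell]$ onward enter (4). For fixed $r$ and $\eta$, at most $(r+1)\{\log_2(1/\eta)+2\}$ sums are stored, and an arrival costs $O(r)$ operations. If the parameters vary with $n$, each segment keeps the power sums that later sample sizes will require.

When a result is requested, the coefficients in (2) follow from
$$
\lambda_0=1,\qquad\lambda_1=\lambda_2=0,\qquad j\lambda_j=\sum_{k=3}^j(-1)^{k-1}P_k\tau^{-k}\lambda_{j-k}.
$$
Two univariate draws complete the calculation: $W$, and $G$ from the gamma law with shape $|I|$. The individual $U_i$ are never needed.

### 4.2 Removing external randomization

The observations with $i\le\ell/2$ are unused. Comparing their first coordinates in disjoint pairs gives $\lfloor\ell/4\rfloor$ fair bits, independent of the remaining data.

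Generate $W$ and $G$ by inversion from two uniform variables. Round each uniform variable to the midpoint of its dyadic interval of length $2^{-k}$, where $2k\le\lfloor\ell/4\rfloor$, so that these bits suffice. Since $T-f(x)G$ is monotone in each uniform variable, its conditional distribution function changes by at most $2^{1-k}$. Thus (7) holds for a function of the ordered sample alone, with $d_K$ in place of $d$ and an extra term $2^{1-k}$.

## 5 Conclusions

With a bounded kernel, finitely many running power sums reduce the non-normality of the ONLINE density estimator to any polynomial order. What remains is smoothing bias. Over $\mathcal F_s$, at polynomial scales slower than the minimax rate, this bias determines the best possible remainder, including its constant.

The guarantees concern one point and a deterministic sample size. The constant $C_0$ has not been optimized, and we make no claim about small samples. We do not know whether the factor $\eta^3$ in Theorem 2.1 is optimal.

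## Appendix

The positive constants $C$ and $c_1$ may change between occurrences. They are absolute in the two lemmas below and in the proof of Theorem 2.1.

We use two elementary facts. First, $\log y\le y$ gives
$$
e^{-t/(4C)}\le(Cr/t)^{(r+1)/6}\qquad(t>0,\ r\ge2). \tag{A.1}
$$
Since $(r+1)/6\ge1/2$, a constant factor in front of such a bound can be absorbed by enlarging $C$.

Second, write $\mathcal Lg(z)=\int e^{zt}g(t)\,dt$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|g\|_1^2\le\int e^{2|t|}g(t)^2dt\le\frac1{2\pi}\sum_{u=\pm1}\int|\mathcal Lg(u+\mathrm iy)|^2dy. \tag{A.2}
$$

**Lemma A.1** Let finitely many real numbers $a_i$ satisfy $\max|a_i|\le\varepsilon$ and $\sum|a_i|^3\le\varepsilon$. Put
$$
\mathcal E(w)=(1+w)e^{-w+w^2/2},\qquad \prod_i\mathcal E(a_iz)=\sum_{j\ge0}\lambda_jz^j,\qquad M(z)=e^{z^2/2}\prod_i\mathcal E(a_iz).
$$
Let $q$ be the real function with $\mathcal Lq=M$; it is a polynomial times a normal density. Put
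$$
q_r=\varphi\sum_{j\le r}\lambda_j\mathrm{He}_j,\qquad \pi_r=\frac{(q_r)_+}{\int(q_r)_+}.
$$
There is an absolute constant $C_1$ such that, whenever $r\ge2$ and $C_1r\varepsilon^2\le1$,
$$
\|\pi_r-q\|_1\le(C_1r\varepsilon^2)^{(r+1)/6}.
$$

**Proof** By taking $C_1$ large, we may assume that $r\varepsilon^2$ is below any required absolute constant.

Since $\mathcal E'(w)=w^2e^{-w+w^2/2}$, for real $y$ we have
$$
|\mathcal E(\mathrm iy)|=(1+y^2)^{1/2}e^{-y^2/2}\le1,\qquad|\mathcal E(\mathrm iy)-1|\le|y|^3/3. \tag{A.3}
$$
For all complex $w$,
$$
|\mathcal E(w)|\le e^{2|w|^3}. \tag{A.4}
$$
For $|w|\le1/2$, this follows from the series for $\log(1+w)$. For $|w|>1/2$, the inequality $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ gives $\log|\mathcal E(w)|\le|w|^2\le2|w|^3$.

*Step 1: the negative part of $q$.* Let $u_0=1/(100\varepsilon)\ge1$. For real $|u|\le u_0$, put $a_i'=a_i/(1+ua_i)$. Then $M(u)>0$. The identity $1+(u+\mathrm iy)a_i=(1+ua_i)(1+\mathrm iya_i')$ gives
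$$
M(u+\mathrm iy)=M(u)\,e^{\mathrm iy\,t(u)-y^2v(u)/2}\prod_i\mathcal E(\mathrm iya_i'), \tag{A.5}
$$
where
$$
t(u)=u+u^2\sum_i\frac{a_i^3}{1+ua_i},\qquad v(u)=1+\sum_i(a_i^2-a_i'^2).
$$
Because $|ua_i|\le0.01$, we have $|t(u)-u|\le0.02|u|$, $|v(u)-1|\le0.03$ and $\sum|a_i'|^3\le2\varepsilon$. Fourier inversion gives
$$
q(t)=\frac{M(u)e^{-ut}}{2\pi}\int e^{\mathrm iy\{t(u)-t\}-y^2v(u)/2}\prod_i\mathcal E(\mathrm iya_i')\,dy .
$$

By (A.3), the product has modulus at most one and differs from one by at most $\varepsilon|y|^3$. At $t=t(u)$ the integral is real and lies within $C\varepsilon$ of $\{2\pi/v(u)\}^{1/2}$, so it is positive. Continuity of $t(\cdot)$ shows that $q>0$ on $[-0.98u_0,0.98u_0]$.

Outside this interval take $u=u_0\operatorname{sign}t$. By (A.4),
$$
|q(t)|\le M(u)e^{-u_0|t|}\le e^{0.52u_0^2-u_0|t|}.
$$
Hence $\int q_-\le Ce^{-c_1/\varepsilon^2}$.

*Step 2: the coefficients.* Cauchy's estimate and (A.4) give
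$$
|\lambda_j|\le e^{2\varepsilon\rho^3}\rho^{-j}\qquad\text{for every }\rho>0. \tag{A.6}
$$
Taking $\rho^3=j/(6\varepsilon)$ and using $j!\le j^j$, we obtain, for $j\ge1$,
$$
2^{j/2}\sqrt{j!}\,|\lambda_j|\le B_j:=(C_2j\varepsilon^2)^{j/6},\qquad C_2=288e^2 .
$$
Let $J=\lfloor(64eC_2\varepsilon^2)^{-1}\rfloor$. We may assume $r<J$. Then $B_1\le1/2$, and $B_{j+1}\le B_j/2$ for $j<J$. Since $\|\varphi\,\mathrm{He}_j\|_1\le\sqrt{j!}$,
$$
\|q_J-q_r\|_1\le2B_{r+1},\qquad\sum_{j=0}^J2^{j/2}\sqrt{j!}\,|\lambda_j|\le2. \tag{A.7}
$$

*Step 3: comparison of $q_J$ with $q$.* Let $z=\pm1+\mathrm iy$. By (A.3)–(A.5), $|M(z)|\le Ce^{-y^2/4}$. The function
$$
\mathcal Lq_J(z)=e^{z^2/2}\sum_{j\le J}\lambda_jz^j
$$
satisfies the same bound, by (A.7) and the inequality $|z|^j\le2^{j/2}\sqrt{j!}\,e^{|z|^2/4}$.

Now take $\rho=\{J/(6\varepsilon)\}^{1/3}$, so that $\rho\ge c_1/\varepsilon$. For $|z|\le\rho/e$, (A.6) gives
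$$
|M(z)-\mathcal Lq_J(z)|\le Ce^{-y^2/2}e^{J/3}\sum_{j>J}e^{-j}\le Ce^{-y^2/2-2J/3}.
$$
Use this bound for $|z|\le\rho/e$ and the two preceding bounds elsewhere. Then (A.2) gives $\|q-q_J\|_1\le Ce^{-c_1/\varepsilon^2}$.

Finally, $\int q_r=1$ implies $\|\pi_r-q_r\|_1=2\int(q_r)_-$. Therefore
$$
\|\pi_r-q\|_1\le2\int q_-+3\|q-q_r\|_1\le Ce^{-c_1/\varepsilon^2}+6B_{r+1}.
$$
An application of (A.1) completes the proof. ∎

**Lemma A.2** Let $\xi_i$, $i\in I$, be any independent random variables with means $\mu_i$. Suppose that constants $S,N>0$ and $0<\eta<1$ satisfy
$$
|\xi_i|\le S/\sqrt N,\qquad\sum_{i\in I}E\xi_i^2\le(1-\eta)S^2 .
$$
Construct $T$ and $G$ by (Ⅰ)–(Ⅲ). There is an absolute constant $C$ such that, with $\Delta=\{Cr/(\eta^3N)\}^{(r+1)/6}$,
$$
d\Big(\frac{T-\sum_iU_i\mu_i}{S}\Big)\le\Delta,\qquad
d\Big(\frac{T-\theta G}{S}\Big)\le\Delta+\frac b{\sqrt{2\pi}}+b^2 .
$$
Here $\theta$ is any real number and $b=\sum_i|\mu_i-\theta|/S$.

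**Proof** Rescale so that $S=1$. We may assume that $\eta^3N/r$ exceeds a large absolute constant, since otherwise $\Delta\ge1$.

With $\partial=d/dt$, define
$$
\psi=\prod_i(1-\xi_i\partial)\varphi,\qquad\bar\psi=\prod_i(1-\mu_i\partial)\varphi .
$$
Independence gives $E\psi=\bar\psi$. Also, $\mathcal L\psi(z)=e^{z^2/2}\prod_i(1+z\xi_i)$.

Let $\Omega=\{P_2\le1-\eta/2\}$. Since $\xi_i^2\le1/N$ and $\sum E\xi_i^4\le1/N$, Bernstein's inequality gives $P(\Omega^c)\le e^{-\eta^2N/10}$.

On $\Omega$ we have $\tau^2\ge\eta/2$. The numbers $a_i=\xi_i/\tau$ then satisfy Lemma A.1 with $\varepsilon^2=8/(\eta^3N)$, and the coefficients up to order $r$ in that lemma agree with (2). Comparing transforms shows that
$$
\psi(t)=\tau^{-1}q\{(t-P_1)/\tau\}.
$$
The conditional density of $T$ given the data is $\tau^{-1}\pi_r\{(t-P_1)/\tau\}$. On $\Omega$, its $L^1$ distance from $\psi$ is therefore at most $(C_1r\varepsilon^2)^{(r+1)/6}$.

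To control $\psi$ on $\Omega^c$, put $\mu=\sum_i\mu_i$. For $z=u+\mathrm iy$ with $u=\pm1$,
$$
E|e^{-z\mu}\mathcal L\psi(z)|^2=e^{-2u\mu+1-y^2}\prod_i\big(1+2u\mu_i+|z|^2E\xi_i^2\big)\le e^{2-\eta y^2}.
$$
Applying (A.2) to $\psi(\cdot+\mu)$ gives $E\|\psi\|_1^2\le C\eta^{-1/2}$. By the Cauchy–Schwarz inequality and $\eta^3N\ge1$,
$$
E\{(1+\|\psi\|_1)\mathbf 1_{\Omega^c}\}\le C\eta^{-1/4}e^{-\eta^2N/20}\le Ce^{-\eta^3N/40}.
$$
Average over the data and use (A.1). The law of $T$ then differs from the signed measure $\bar\psi(t)\,dt$ by at most $\Delta$ in total variation norm. Convolution with a probability law preserves this bound.

The characteristic function of $-\sum_iU_i\mu_i$ is $\prod_i(1+\mathrm iy\mu_i)^{-1}$. Convolving its law with $\bar\psi$ therefore gives exactly $\varphi$. This proves the first assertion.

Convolving $\bar\psi$ with the law of $-\theta G$ gives the Fourier transform
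$$
e^{-y^2/2}\prod_i\Big\{1+\frac{\mathrm iy(\mu_i-\theta)}{1+\mathrm iy\theta}\Big\}
=\sum_{k\ge0}s_k\frac{(\mathrm iy)^ke^{-y^2/2}}{(1+\mathrm iy\theta)^k}.
$$
Here $s_k$ is the $k$th elementary symmetric polynomial in the numbers $\mu_i-\theta$, so $|s_k|\le b^k/k!$. The factor $(1+\mathrm iy\theta)^{-k}$ is a characteristic function. Hence the inverse transform of the $k$th term has $L^1$ norm at most $|s_k|\,\|\varphi^{(k)}\|_1$.

We have $\|\varphi'\|_1=2/\sqrt{2\pi}$ and $\|\varphi^{(k)}\|_1\le\sqrt{k!}$. For $b\le1$, half the $L^1$ distance of the convolution from $\varphi$ is thus at most
$$
\frac b{\sqrt{2\pi}}+\frac12\sum_{k\ge2}\frac{b^k}{\sqrt{k!}}\le\frac b{\sqrt{2\pi}}+b^2 .
$$
For $b>1$ the assertion is trivial. ∎

**Proof of Theorem 2.1** Put $v=f(x)R_2(K)$ and $\kappa=\|K\|_\infty$. We use only independence and the following properties, valid for $\ell/2<i\le n$:
$$
|\xi_i|\le\kappa h_i^{-p},\qquad|h_i^pE\xi_i^2/v-1|\le\eta/20,\qquad N_n=nh_n^pv/\kappa^2. \tag{A.8}
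$$
Let
$$
V=v\sum_{i\in I}h_i^{-p},\qquad V_0=v\sum_{\ell/2<i\le\ell}h_i^{-p}.
$$
Since $p\alpha<1$ and $\ell<n/2$, we have $V\ge vnh_n^{-p}/4$ and $V_0\ge v\ell h_\ell^{-p}/4$.

In the early segment, $0\le\xi_i^2\le\kappa^2h_\ell^{-2p}$. Bernstein's inequality and $\ell h_\ell^p\ge\eta nh_n^p$ give
$$
P\Big(\Big|V_0^{-1}\sum_{\ell/2<i\le\ell}\xi_i^2-1\Big|>\frac\eta{10}\Big)
\le2\exp\Big(-\frac{c_1\eta^2\ell h_\ell^pv}{\kappa^2}\Big)\le2e^{-c_1\eta^3N_n}.
$$
Outside this event,
$$
1+0.8\eta\le S^2/V\le1+1.2\eta. \tag{A.9}
$$
On (A.9),
$$
\sum_{i\in I}E\xi_i^2\le(1+\eta/20)V\le(1-\eta/2)S^2,\qquad\max_{i\in I}\xi_i^2\le4V/N_n\le4S^2/N_n .
$$

Condition on the first $\ell$ observations. On (A.9), apply Lemma A.2 with $\eta/2$, $N_n/4$ and $\theta=f(x)$. Its two statistics are exactly those in (6) and (7), and $b\le b_n$ because $S^2\ge V$. Adding the probability that (A.9) fails and using (A.1) proves (6) and (7).

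For the final choice of $r$, the base in $\Delta_n$ is at most $1/e$ and $r+1\ge\eta^3N_n/(eC_0)$. ∎

**Proof of Corollary 2.1** Taylor's formula, symmetry and dominated convergence give
$$
\mu_i=f(x)+\tfrac12h_i^2\operatorname{tr}\mathscr H_f(x)+o(h_i^2),\qquad h_i^pE\xi_i^2=f(x)R_2(K)+O(h_i^2).
$$
For $i>\ell/2$ we have $h_i^2=O\{(\eta n)^{-2\alpha}\}$. Since $1+2\alpha<3/2$,
$$
\eta^{1+2\alpha}n^{2\alpha}\ge(\eta^3n^{4\alpha})^{1/2}\to\infty .
$$
Thus $h_i^2=o(\eta)$ uniformly in this range, and (5) holds.

Next, $V\sim V_\infty n^{2-4\alpha}$ and $G/|I|=1+O_P(n^{-1/2})$. The limit of $n^{4\alpha}\sigma_n^{*2}$ follows from (A.9).

The sum $\sum_{i\in I}U_i\{\mu_i-f(x)\}$ has mean $\{B_\infty+o(1)\}n^{1-2\alpha}$ and variance $O(n^{1-4\alpha})$. This gives the limit involving $\bar\mu_n$.

Both $S^2/V$ and $P_2/V$ tend to one in probability, so $\tau=o_P(\sqrt V)$. With probability tending to one, Lemma A.1 applies both with $r$ and with $2$. Since $\pi_2=\varphi$, it shows that $W=O_P(1)$. Consequently $f_n^*-P_1/|I|=o_P(n^{-2\alpha})$.

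Finally, $D_k=\sum_{i\le k}\{\xi_i-f(x)\}$ has $L^2$ norm $O(k^{1-2\alpha})$. As $\ell/n\to0$,
$$
\frac{P_1}{|I|}-\tilde f_n(x)=\frac{D_n-D_\ell}{n-\ell}-\frac{D_n}n=o_P(n^{-2\alpha}).\qquad∎
$$

**Lemma A.3** Let $f_0$ be a density, and suppose that $f_\pm=f_0(1\pm g)$ belong to $\mathcal F$. Assume $D=f_+(x)-f_-(x)>0$ and $\chi^2:=n\int g^2f_0\le1$. Then, even when $d_K$ replaces $d$ in (8),
$$
2\mathcal R_n(\mathcal F)\ge\Phi(D/\sigma_n)-\frac12-E_{f_0}\Big|\sum_{i\le n}g(X_i)\Big|-\chi^2 .
$$

**Proof** Under $f_0$ we have $Eg(X_i)=0$. Expand
$$
\prod_i\{1\pm g(X_i)\}=1\pm\sum_ig(X_i)+H_\pm .
$$
Orthogonality gives $EH_\pm^2\le e^{\chi^2}-1-\chi^2\le\chi^4$. The total variation distance $t$ between the two sample laws is therefore at most $E_{f_0}|\sum_ig(X_i)|+\chi^2$. Randomization cannot increase it.

Consider a procedure with risk $R$, and let $F=\{\hat\theta\le f_+(x)\}$. Then $P_{f_+}(F)\le1/2+R$. The event $F$ occurs whenever $\{\hat\theta-f_-(x)\}/\hat\sigma\le D/\sigma_n$ and $\hat\sigma\le\sigma_n$. Hence $P_{f_-}(F)\ge\Phi(D/\sigma_n)-R$. These two probabilities differ by at most $t$, which proves the claim. ∎

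**Proof of Theorem 2.2** *The kernel.* For $Q$ in a bounded set of polynomials of degree less than $s$, the integrand in (9) vanishes outside a fixed ball. The functional is therefore finite and continuously differentiable. Integration over the unit ball shows that it grows at least quadratically as $\|Q\|\to\infty$.

A minimizer thus exists, and $K_*$ is bounded with compact support. Differentiating at $Q_*$ gives $\int K_*Q=Q(0)$ whenever $\deg Q<s$. Taking $Q=Q_*$, we obtain
$$
K_*(0)=Q_*(0)=R_*+\nu_*. \tag{A.10}
$$
For all small $h$ and all $f\in\mathcal F_s$, it also follows that
$$
\Big|\int K_*(u)f(x+hu)\,du-f(x)\Big|\le L\nu_*h^s. \tag{A.11}
$$
Put $\bar h_n=\{AR_*/(n\sigma_n^2)\}^{1/p}$. Then $\bar h_n\to0$, $n\bar h_n^p\asymp n^{2\beta}$ and $\bar h_n^s/\sigma_n\to0$.

*Lower bound in (a).* Fix $A'\in(A_0,A)$. Let $f_0$ equal $A'$ on the ball centred at $x$ with volume $1/A'$, and zero elsewhere. This ball has radius greater than $y_0$. Put
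$$
g(x+y)=\frac{L\bar h_n^s}{A'}K_*(y/\bar h_n)-\epsilon_n\mathbf 1\{|y|>y_0\},
$$
where $\epsilon_n=O(\bar h_n^{s+p})$ is chosen so that $\int gf_0=0$.

Since $|K_*(u)-Q_*(u)|\le|u|^s$ for all $u$, both densities $f_0(1\pm g)$ lie in $\mathcal F_s$ for large $n$. By (A.10) and the definition of $\bar h_n$,
$$
D=2L\bar h_n^s(R_*+\nu_*),\qquad\chi\sim\frac{L\bar h_n^s}{\sigma_n}R_*\sqrt{A/A'}\to0 .
$$
Moreover, $\|g\|_\infty/\chi=O\{(n\bar h_n^p)^{-1/2}\}\to0$. Lindeberg's theorem and uniform integrability give $E_{f_0}|\sum_ig(X_i)|\sim2\chi/\sqrt{2\pi}$. Lemma A.3 now yields
$$
\liminf_n\frac{\mathcal R_n(\mathcal F_s)}{\rho_n}\ge\frac{R_*+\nu_*-R_*\sqrt{A/A'}}{\nu_*}.
$$
Letting $A'\uparrow A$ proves the lower bound for both distances.

*Part (b) and the upper bound in (a).* Fix a small $\eta>0$. Define
$$
n_j=\lceil(1+\eta)^j\rceil,\qquad I_j=\{i:\eta n_j<i\le n_j\},\qquad S_j=(1-\eta)|I_j|\sigma_{n_{j+1}} .
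$$
On $I_j$, use the kernel $K_*$ with the constant bandwidth $w_j$ determined by
$$
|I_j|AR_*w_j^{-p}=(1-\eta)S_j^2 .
$$
Apply (Ⅰ)–(Ⅲ) with $I_j$ and $S_j$, and report the result for $n_j\le n<n_{j+1}$. Each index belongs to $O\{\eta^{-1}\log(1/\eta)\}$ sets $I_j$. For fixed $r$, this is therefore a one-pass procedure with boundedly many stored numbers.

Because $f\le A$, Lemma A.2 applies with $N=S_j^2w_j^{2p}/\|K_*\|_\infty^2\asymp n^{2\beta}$. Choose a fixed $r$ for which $n^{-\beta(r+1)/3}=o(\rho_n)$. For large $n$ we have $w_j=\{1+O(\eta)\}\bar h_n$. By (A.11),
$$
\frac b{\sqrt{2\pi}}\le\frac{|I_j|L\nu_*w_j^s}{\sqrt{2\pi}\,S_j}=\{1+O(\eta)\}\rho_n .
$$
Also,
$$
P(S_j/G>\sigma_n)\le P\{G<(1-\eta)|I_j|\}\le e^{-\eta^2|I_j|/2}.
$$
The risk is thus at most $\{1+O(\eta)+o(1)\}\rho_n$. Since $\eta$ is arbitrary, (b) and the upper bound in (a) follow.

*Part (c).* The polynomials $Q_f$ are uniformly bounded on $|y|\le y_0$, so their coefficients are uniformly bounded. Hence $\mathcal F_s$ is equicontinuous at $x$, and (5) holds uniformly for large $n$.

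For any fixed $c$ and $\eta$, we have $N_n\asymp n^{2\beta}$. By (A.11), $b_n=O(n^{\beta-s\alpha})=O(\rho_n)$. The bound (7) is therefore $O(\rho_n)$ once $\beta(r+1)/3\ge s\alpha-\beta$.

If (A.9) holds and $G\ge n/4$, then $\sigma_n^{*2}\le21AR_*c^{-p}n^{-2\beta}$. This is at most $\sigma_n^2$ for large $c$. The exceptional probability is $O\{\exp(-c_1n^{2\beta})\}$. ∎

**Proof of Theorem 2.3** The class $\mathcal G_\gamma$ is uniformly bounded and uniformly Lipschitz. Take a real even Schwartz kernel with $|\hat K|\le1$ and $\hat K=1$ on the unit ball. Fourier inversion gives $|\mu_i-f(x)|\le C\exp(-h_i^{-\gamma})$.

Fix $\eta$ and choose $c$ large, as in the preceding proof. Then (5) holds uniformly for large $n$, and $N_n\asymp n^{2\beta}$. Both $b_n$ and $P(\sigma_n^*>\sigma_n)$ are at most $\exp(-c_1n^{\gamma\alpha})$. Take $r=\lfloor c_2n^{\gamma\alpha}\rfloor$ with $c_2>0$ small. Since $\gamma\alpha\le2\beta$, we have $\Delta_n\le e^{-(r+1)/6}$. The upper bound follows from (7).

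For the lower bound, consider the univariate density proportional to
$$
\frac{\sin^2t}{t^2}+\frac{\sin^2(t+1)}{(t+1)^2}.
$$
Its Fourier transform has compact support, and it is bounded below by $c_1/(1+t^2)$. Let $f_0$ be a product of such densities, translated and rescaled so that $f_0(x)>A_0$. Assume $L>\int|\hat f_0|e^{|\omega|^\gamma}$.

Choose a real Schwartz function $w$ with compactly supported Fourier transform, $\int w=0$ and $w(0)=1$. For $\kappa>0$, put
$$
h=\kappa(n\sigma_n^2)^{-1/p},\qquad\delta=\exp(-C_3h^{-\gamma}),\qquad f_\pm(y)=f_0(y)\pm\delta w\{(y-x)/h\}.
$$
For $h\le1$ we have $|w\{(y-x)/h\}|\le Cf_0(y)$. If $C_3$ is large, the weighted Fourier norm of the perturbation tends to zero. Hence $f_\pm\in\mathcal G_\gamma$ for large $n$.

In Lemma A.3 we have $D=2\delta$ and
$$
\chi^2\le Cn\delta^2h^p=C\kappa^p\delta^2/\sigma_n^2\to0,
$$
where $C$ does not depend on $\kappa$. The last two terms in that lemma total at most $2\chi$ in absolute value. For small fixed $\kappa$, it follows that
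$$
\mathcal R_n(\mathcal G_\gamma)\ge c_1\delta/\sigma_n\ge\exp(-Cn^{\gamma\alpha}).\qquad∎
$$

**Proof of Theorem 3.1** By the moment bound in A3, truncation changes $E\xi_i$ by $O(h_i^s)$ and $h_i^pE\xi_i^2$ by $O(h_i^{s-1})$. Under $\mathrm H_0$, the expansion in A3 and the identity $\int K_*Q=Q(0)$ therefore give $\mu_i=O(h_i^s)$. Also,
$$
h_i^pE\xi_i^2\to v:=R_*f(x)E[\{Y-m(x)\}^2\mid X=x]>0 .
$$
Thus (A.8) holds for large $n$ with $\kappa=\|K_*\|_\infty/h_n$ and $N_n\asymp nh_n^{p+2}\asymp n^{2\alpha}$.

Repeat the proof of Theorem 2.1, taking $\theta=0$ in Lemma A.2. The resulting terms are
$$
\Delta_n=O(n^{-\alpha(r+1)/3}),\qquad b=O\{h_n^s(nh_n^p)^{1/2}\}=O(n^{-\alpha(s-2)}).
$$
Since $r+1\ge3(s-2)$, the assertion follows. ∎
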